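# Kernel and kurtosis tests: minimax signal detection over Besov balls in a regression model with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of testing that the regression function vanishes, when the design is random and the variance of the Gaussian errors is unknown. We determine the minimax separation rates over bounded Besov balls $B^s_{p,\infty}$ in dimension $d$. Below the smoothness $d/(2p)$, a new family of rates appears. In quadratic norm and for $p<2$, the exponent changes at $s=d/(2p)$ and again at $s=d/12$. Across the $\mathbb L^r$ norms there are infinitely many such transitions. The rates are attained by aggregating kernel tests with tests of normality of the responses, and tests that are valid for all symmetric errors can lose a power of $n$. The procedure has level $\alpha$ for every sample size, does not use the design density, and has a version that adapts to all parameters up to a power of $\ln\ln n$. In the new intermediate regime we also find the exact asymptotic minimax power over Haar Besov bodies.

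## 1 Introduction

The data are $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f(X_i)+\sigma\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are standard Gaussian and independent of the design, and $\sigma>0$ is unknown. The $X_i$ have a density $\nu$ on $E=[0,1]^d$ with $\Lambda^{-1}\le\nu\le\Lambda$. This density may be unknown and need not be smooth. The problem is to test
$$(H_0):\ f=0\qquad\text{against}\qquad (H_1):\ f\in\mathcal B,\ \ \|f\|_r\ge\rho ,$$
where $\mathcal B$ is a ball of bounded functions with $s$ derivatives in $\mathbb L^p$.

In the white noise model, the optimal $\rho$ was studied by Ingster (1993), Ermakov (1990), Spokoiny (1996), Lepski and Spokoiny (1999) and Ingster and Suslina (2003). For $r=2\le p$ it is of order $n^{-2s/(4s+d)}$. Guerre and Lavergne (2002) and Ingster and Sapatinas (2009) obtained this rate in regression for smoothness above $d/4$. Bui (2019), following Baraud, Huet and Laurent (2003) and Fromont, Laurent and Reynaud-Bouret (2013), aggregated kernel tests in model (1), estimating the variance from a second, equispaced sample. For $d=1$ and $p=r=2$, that procedure reaches the white noise exponent for every $s>0$.

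At low smoothness, however, white noise lower bounds do not apply to regression. If $\sigma$ is known, the statistic $\sum Y_i^2$ detects every bounded signal whose quadratic norm is a large multiple of $n^{-1/4}$ (see Baraud, 2002). If $\sigma$ is unknown, a rough signal can pass for additional noise. Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026) use this effect to prove lower bounds for variance estimation over Hölder classes. To our knowledge, the detection rates over spatially inhomogeneous classes were not known in this range. The range is not exotic: it contains the functions of bounded variation as soon as $d\ge3$.

We determine these rates. For $r=2$ and $1\le p<2$, the minimax separation rate is $n^{-\kappa}$, where
$$\kappa=\begin{cases}\dfrac{2s'}{4s'+d},\quad s'=s-\dfrac d{2p}+\dfrac d4, & s\ge \dfrac d{2p},\\[3mm] \dfrac{8sp+(2-p)d}{16sp+4(4-p)d}, & \dfrac d{12}\le s\le\dfrac d{2p},\\[3mm] \dfrac{2s}{4s+d}, & s\le \dfrac d{12}.\end{cases} \tag{2}$$
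The first line is the white noise exponent of Lepski and Spokoiny. The second is a new exponent. The third shows that below $d/12$ the exponent no longer depends on $p$, so that spatial inhomogeneity costs nothing.

The explanation is as follows. The case $p<2$ is difficult because of signals made of rare, high peaks. Such signals cannot pass for Gaussian noise, since they raise the kurtosis of the responses. Carpentier and Verzelen (2019) used the kurtosis to detect a sparse Gaussian mean vector with unknown variance, and this is the closest precedent for our test. Here the kurtosis has to be balanced against the spatial correlation of the signal. Moreover, a dense component of the signal can cancel the first cumulants of a sparse one, and this produces an infinite sequence of transitions.

Section 2 describes the two families of single tests. Section 3 aggregates them and gives the minimax rates in $\mathbb L^r$. Section 4 gives the exact asymptotic power in the intermediate regime of (2). The proofs are in the Appendix.

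## 2 Single tests based on a kernel or on a Hermite polynomial.

Our tests are invariant under a rescaling of the responses. We therefore measure the signal in units of $\sigma$, and write $\mathbb P_f$ for the law of the data when $\sigma=1$. Norms refer to the Lebesgue measure, denoted by $|\cdot|$. The positive constants $c,C$ may vary from line to line. They may depend on the fixed parameters, but not on $n$ or $f$.

### 2.1 The test statistics.

*Kernel tests.* Let $\mathcal Q_J$ be the partition of $E$ into $D_J=2^{Jd}$ dyadic cubes. For $k\ge1$, set
$$T_{J,k}=\sum_I\ \prod_{i\in I}Y_i ,$$
where $I$ runs over the sets of $2k$ indices whose design points lie in a common cube of $\mathcal Q_J$. For $k=1$ this is, up to normalization, the Haar projection kernel statistic.

We calibrate it by the wild bootstrap, as do Fromont et al. (2013). Multiply the $Y_i$ by independent random signs, and let $c_{J,k}(u)$ be the $(1-u)$ quantile of the resulting statistic given the data. The test rejects when $T_{J,k}>c_{J,k}(u)$. It has level $u$ whenever the responses are independent and symmetric given the design.

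*Hermite tests.* Define the polynomials $H_j(y;v)$ by
$$e^{zy-vz^2/2}=\sum_{j\ge0}H_j(y;v)\,z^j/j! .$$
For $k\ge2$, set
$$T_{\infty,k}=\frac1{\sqrt n\,\hat v^{\,k}}\sum_{i=1}^nH_{2k}(Y_i;\hat v),\qquad \hat v=\frac1n\sum_{i=1}^nY_i^2 .$$
Statistics of this kind are classical in testing normality (Kiefer and Salmon, 1983), and $T_{\infty,2}/\sqrt n$ is the sample excess kurtosis about zero. The law of $T_{\infty,k}$ under $(H_0)$ depends on neither $\sigma$ nor $\nu$. The test rejects when $T_{\infty,k}$ exceeds the $(1-u)$ quantile $c_{\infty,k}(u)$ of this law.

### 2.2 Control of the second kind error.

Let $P_Jf$ be the function equal to $D_J\int_Qf\,d\nu$ on each $Q\in\mathcal Q_J$.

**Proposition 2.1.** *Fix $k$, $R$ and $\beta\in(0,1)$, and let $\|f\|_\infty\le R$.*

*(i) If $n\ge 2k$ and $\mathbb P_f(T_{J,k}\le c_{J,k}(u))>\beta$, then*
$$\|P_Jf\|_{2k}^{2k}\le C\,\big(2+\ln(1/u)\big)^k\,D_J^{\,k-1/2}\,n^{-k},$$
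*where $C$ depends on neither $J$ nor $u$.*

*(ii) Fix also $u$. If $n$ is large enough and $\mathbb P_f(T_{\infty,k}\le c_{\infty,k}(u))>\beta$, then*
$$\int f^{2k}d\nu\le C\Big(\int f^2d\nu\Big)^k+Cn^{-1/2}.$$

*Comments.* Part (ii) alone does not bound the size of $f$. It says that an undetected signal is either small or spread over a set of fixed measure. In the second case the kernel tests become effective.

## 3 Aggregated tests and minimax rates over Besov balls.

### 3.1 The aggregation scheme.

Given integers $j_k\ge0$, consider the weights
$$w_{J,k}=k+2\ln(2+|J-j_k|)\quad(J\ge0,\ k\ge1),\qquad w_{\infty,k}=k\quad(k\ge2).$$
They satisfy $\sum e^{-w_{J,k}}\le1$. Let $\Phi_\alpha$ be the test that rejects when
$$T_{J,k}>c_{J,k}(\alpha e^{-w_{J,k}})$$
for at least one pair $(J,k)$, with $J=\infty$ allowed. By the union bound, $\Phi_\alpha$ has level $\alpha$ for all $n$, $\sigma$ and $\nu$. The choice $j_k=0$ for all $k$ gives a test without tuning parameters, which we call the *adaptive test*.

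### 3.2 Separation rates in $\mathbb L^r$.

Let $s>0$, $1\le p<\infty$ and $m=\lfloor s\rfloor+1$. The bounded Besov ball is
$$\mathcal B(R)=\big\{f:\ \|f\|_\infty\le R,\ \ \|\Delta_u^mf\|_p\le R\|u\|^s\ \text{ for all }u\in\mathbb R^d\big\}.$$
Here $\Delta^m_u$ is the difference of order $m$ and step $u$, and its norm is taken over the set where it is defined.

We compare three null hypotheses, in increasing order of size. Given the design, the responses are independent and

- **(K)** standard Gaussian (known variance);
- **(G)** $\mathcal N(0,\sigma^2)$ for some $\sigma>0$, which is the null hypothesis of model (1);
- **(S)** symmetric.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For $\mathrm M\in\{\mathrm K,\mathrm G,\mathrm S\}$, let $\rho_n^{\mathrm M}$ be the infimum of the $\rho$ for which some test $\Phi$ of level $\alpha$ under (M) satisfies
$$\sup\{\mathbb P_f(\Phi=0):\ f\in\mathcal B(R),\ \|f\|_r\ge\rho\}\le\beta .$$
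These tests may depend on $\nu$. Put
$$t=\frac sd,\qquad \tau=\frac{2t}{1+4t},\qquad q=\frac{p(1+4t)}{1+2tp},$$
and let $\ell$ be the smallest even integer such that $\ell\ge4$ and $\ell\tau>1/2$. Define
$$r_-=\begin{cases}q,&\ell=4,\\ \max(q,\ell-2),&\ell\ge6,\end{cases}\qquad (r_+,\gamma_+)=\begin{cases}(\ell,\ 1/2),&sp\le d/2,\\ (p(1+2t),\ tp),&sp>d/2.\end{cases}$$
Since $\tau q=2tp/(1+2tp)$, we have $r_-<r_+$, and $r_-=q$ when $sp>d/2$. Let $\gamma$ be the continuous function such that
$$\gamma(r)=\tau r\ \text{ for }r\le r_-,\qquad \gamma\text{ is affine on }[r_-,r_+],\qquad \gamma(r)=\gamma_+\ \text{ for }r\ge r_+ .$$

**Assumption 1.** We have $1\le r<\infty$, and $r\ne q$ unless $p=2$. If $sp>d/2$, then $r<r_+$.

This assumption always holds for $r=2$. In the range $sp\le d/2$, it excludes at most one value of $r$.

**Theorem 3.1.** *Under Assumption 1, as $n\to\infty$,*
$$\rho_n^{\mathrm G}\asymp n^{-\gamma(r)/r}.$$
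*The upper bound is attained by $\Phi_\alpha$ with a suitable choice of $(j_k)$. The adaptive test attains it up to a factor $(\ln\ln n)^C$, for all $s,p,r,R,\Lambda$.*

*The lower bound remains valid if one also observes responses, with the same $f$ and $\sigma$, at $n$ or fewer deterministic points whose mutual sup-norm distances are at least $n^{-1/d}$.*

The next theorem shows how the rate depends on what is known about the errors.

**Theorem 3.2.** *Let $sp\le d/2$. Under Assumption 1,*
$$\rho_n^{\mathrm S}\asymp n^{-\tau\min(1,\,q/r)},$$
*and this rate is attained by aggregating the kernel tests alone. For $r\ge2$, we have $\rho_n^{\mathrm K}\asymp n^{-1/(2r)}$.*

*Comments.*

1. If $sp<d/2$ and $r>q$, then $\gamma(r)>\tau q$. In that case every test calibrated by random signs, whatever its kernels, loses a power of $n$ in model (1).
2. The degree $\ell$ increases by two at $s=d/12,\ d/20,\ d/28,\dots$ When $sp<d/2$, the formula for $\gamma$ changes at each of these values.
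3. At the excluded value $r=q$, the exponent is still $\gamma(q)/q$, by monotonicity of the norms. We do not determine the subpolynomial factor there, nor the best power of $\ln\ln n$ for adaptation.

### 3.3 The quadratic norm.

**Corollary 3.3.** *Let $r=2$. If $p\ge2$, then $\rho_n^{\mathrm G}\asymp n^{-2s/(4s+d)}$ for all $s>0$. If $1\le p<2$, then $\rho_n^{\mathrm G}\asymp n^{-\kappa}$, with $\kappa$ given by (2).*

Indeed, $q\ge2$ if and only if $p\ge2$, and $\ell\ge6$ if and only if $s\le d/12$. In the remaining cases, $\kappa=\gamma(2)/2$ follows by linear interpolation.

*Comments.*

1. For $p=2$, the exponent of Bui (2019) is thus optimal at every smoothness, with or without the second sample. When $s<d/4$, this is true only because the variance is unknown.
2. The results for $s=p=1$ also hold for bounded functions with total variation at most $R$. These lie in a Besov ball, and the functions in our lower bounds have small total variation. For $d\ge2$, the exponents of $1/n$ are as follows.

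| Errors | $2\le d\le12$ | $d\ge12$ |
|---|---|---|
| Gaussian, known variance | $1/4$ | $1/4$ |
| Gaussian, unknown variance | $(d+8)/(12d+16)$ | $2/(d+4)$ |
| Symmetric | $1/(d+2)$ | $1/(d+2)$ |

## 4 Exact asymptotic power over Haar Besov bodies.

In this section $d=1$, the design is uniform, and
$$1\le p<2,\qquad \frac1{12}<s<\frac1{2p}.$$
Let $f_0=P_0f$ and $f_j=P_jf-P_{j-1}f$ be the Haar components of $f$. They belong to spaces of dimensions $d_0=1$ and $d_j=2^{j-1}$. Set $m_j=R^p2^{-jsp}$ and consider the Besov body
$$\mathcal H=\{f:\ \|f\|_\infty\le R,\ \ \|f_j\|_p^p\le m_j\ \text{ for all }j\ge0\}.$$
With $\theta=(4-p)/(2-p)$, define
$$u_n^2(\rho)=\inf\Big\{\frac{n^2}2\sum_j\frac{v_j^2}{d_j}+\frac n{24}\Big(\sum_jv_j^\theta m_j^{1-\theta}\Big)^2:\ v_j\ge0,\ \sum_jv_j=\rho^2\Big\}. \tag{3}$$
Let $Z$ be standard Gaussian, with $(1-\alpha)$ quantile $z_\alpha$.

**Theorem 4.1.** *Let $\rho_n\asymp n^{-\kappa}$. Then $u_n(\rho_n)\asymp1$, and*
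$$\inf_\Phi\ \sup_{f\in\mathcal H,\ \|f\|_2\ge\rho_n}\mathbb P_f(\Phi=0)=\mathbb P\big(Z\le z_\alpha-u_n(\rho_n)\big)+o(1),$$
*where the infimum is over the tests of level $\alpha$ under* (G).

*Comments.* The first term of (3) is the one familiar from white noise, and the second is the information carried by the kurtosis. The optimal power is approached by a linear combination of a quadratic kernel statistic and the sample kurtosis, supplemented by the aggregated test at an arbitrarily small level.

## Appendix A. Proof of Proposition 2.1

*(i)* Write $T=T_{J,k}$, $D=D_J$, $\lambda=n/D$ and $x=2+\ln(1/u)$. Let $\mu_Q$ be the value of $\sqrt\lambda\,P_Jf$ on $Q$, and put
$$S=\sum_Q\mu_Q^{2k}=D\lambda^k\|P_Jf\|_{2k}^{2k}.$$
Then
$$\mathbb E T=\binom n{2k}\sum_Q\Big(\int_Qf\,d\nu\Big)^{2k}\ge c\lambda^kS .$$
There are at most $Cn^{4k-l}$ pairs of index sets with exactly $l$ common elements, and $\mathbb E[Y_1^2\mathbf 1_{X_1\in Q}]\le C/D$. Hence
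$$\operatorname{Var}T\le C\lambda^{2k}\sum_{l=1}^{2k}\sum_Q\mu_Q^{4k-2l}\le C\lambda^{2k}\big(D+S^{2-1/k}\big).$$

Given the data, the sign-randomized statistic is a Rademacher polynomial of degree $2k$ with second moment $V=\sum_I\prod_{i\in I}Y_i^2$. By the inequality of Bonami (1970), its $\mathbb L^x$ norm is at most $(x-1)^k\sqrt V$. Markov's inequality gives $c_{J,k}(u)\le e\,x^k\sqrt V$. Since $\mathbb EV\le C\lambda^{2k}D$, we have $c_{J,k}(u)\le Cx^k\lambda^k\sqrt D$ with probability at least $1-\beta/2$.

If $S\ge C'x^k\sqrt D$ with $C'$ large, Chebyshev's inequality shows that $T$ exceeds this bound with probability at least $1-\beta/2$. Therefore $S<C'x^k\sqrt D$, which is the claim.

*(ii)* The generating function gives
$$\mathbb EH_j(y+\epsilon_1;1+v)=H_j(y;v). \tag{4}$$
Put $v_f=\int f^2d\nu$. The statistic $T_{\infty,k}/\sqrt n$ is a smooth function of the empirical moments of orders $2,4,\dots,2k$. Their expectations stay in a compact set on which the second moment is at least $1$. By Chebyshev's inequality and (4), uniformly in $f$,
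$$T_{\infty,k}=\sqrt n\,(1+v_f)^{-k}\int H_{2k}(f;v_f)\,d\nu+O_{\mathbb P}(1).$$
Taking $f=0$ shows that $c_{\infty,k}(u)$ is bounded. The hypothesis therefore implies $\int H_{2k}(f;v_f)d\nu\le Cn^{-1/2}$. We conclude with the inequality $H_{2k}(y;v)\ge y^{2k}/2-Cv^k$. ∎

## Appendix B. Proof of the upper bounds in Theorems 3.1 and 3.2

We use Whitney's inequality in the following form (DeVore and Popov, 1988). For $f\in\mathcal B(R)$ and $J\ge0$, there is a function $g_J$, equal on each cube of $\mathcal Q_J$ to a polynomial of degree less than $m$ in each variable, such that
$$\|f-g_J\|_p\le CD_J^{-t}. \tag{5}$$
This appendix uses only (5) and the bound $\|f\|_\infty\le R$.

The first lemma is a distributional form of a known fact, namely that histograms suffice for testing at every smoothness (Ingster, 1993; Arias-Castro, Pelletier and Saligrama, 2018).

**Lemma B.1.** *For each $J$ there is a function $\mathcal E_J\ge0$ with $\|\mathcal E_J\|_p\le CD_J^{-t}$ such that, for all $a>0$,*
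$$|\{|f|>a\}|\le C\,\big|\{|P_Jf|+\mathcal E_J>ca\}\big| .$$

*Proof.* By equivalence of norms on polynomials, there is a constant integer $J_0$ with the following property. For every cube and every polynomial of the above degree, there is a subcube $J_0$ generations below on which the polynomial keeps a constant sign and at least half of its maximal modulus.

If $J<J_0$, take $\mathcal E_J=|f|$. Otherwise let $g=g_{J-J_0}$, and let $\mathcal E_J$ be the sum of $|f-g|$ and of its Lebesgue average on the cubes of $\mathcal Q_J$. The bound on $\|\mathcal E_J\|_p$ follows from (5) and Jensen's inequality.

Suppose that $\sup_{Q'}|g|>a/2$ for some $Q'\in\mathcal Q_{J-J_0}$. On one subcube of $Q'$ in $\mathcal Q_J$ we then have $|P_Jg|\ge a/(4\Lambda)$, hence $|P_Jf|+\Lambda\mathcal E_J\ge a/(4\Lambda)$. This bounds the total measure of such cubes $Q'$. Outside them, $|f|>a$ implies $\mathcal E_J>a/2$. ∎

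Put $b=n^{-\tau}$, and define $a_*$ and $\eta_*$ by
$$\eta_*=(b/a_*)^{r_-}=n^{-\gamma_+}a_*^{-r_+}. \tag{6}$$
Since $\tau r_-\le\gamma_+<\tau r_+$, we have $b\le a_*\le1$ and $a_*/b\to\infty$. Moreover,
$$\eta_*a_*^r=n^{-\gamma(r)}\qquad\text{for }r_-\le r\le r_+ .$$

Let $f$ satisfy $\mathbb P_f(\Phi_\alpha=0)>\beta$. Proposition 2.1 then applies to each single test, and we have to bound $\|f\|_r$.

**Step 1: consequences of the kernel tests.** For $b\le a\le\max(R,1)$, let $J_k(a)$ be the least $J\ge0$ such that
$$D_J\ge\big(n^ka^{2k-p}\big)^{2/(2k-1+2tp)} .$$
The right-hand side is bounded away from zero, so $D_{J_k(a)}$ is of the same order.

For the tuned test, we take $j_k=J_k(a_0)$ for some $a_0\in[b,1]$ chosen below, and set $L(a)=\ln(3+|\ln(a/a_0)|)$. For the adaptive test, we set $L(a)=\ln\ln n$. In both cases, for fixed $k$,
$$w_{J_k(a),k}\le CL(a)\le C\ln\ln n .$$
Apply Lemma B.1 with $J=J_k(a)$, then Markov's inequality and Proposition 2.1(i). This gives
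$$|\{|f|>a\}|\le Ca^{-p}D_J^{-tp}+CL(a)^ka^{-2k}D_J^{k-1/2}n^{-k}\le CL(a)^k\,n^{-\gamma_k}a^{-q_k}, \tag{7}$$
where
$$q_k=\frac{p(2k-1+4kt)}{2k-1+2tp},\qquad \gamma_k=\frac{2ktp}{2k-1+2tp}.$$
For $k=1$, the bound (7) equals $CL(a)(b/a)^q$. The points $(q_k,\gamma_k)$ lie on the segment from $(q,\tau q)$ to $(p(1+2t),tp)$ and converge to the latter endpoint.

**Step 2: consequences of the Hermite tests.** Let $k\ge2$ and $v_f=\int f^2d\nu$, and suppose that $v_f^k>n^{-1/2}$. Proposition 2.1(ii) gives $\int f^{2k}d\nu\le Cv_f^k$. By Hölder's inequality,
$$\tfrac34v_f\le\Big(\int f^{2k}d\nu\Big)^{1/k}\,\nu\big(|f|>\sqrt{v_f}/2\big)^{1-1/k}.$$
Hence $|\{|f|>a\}|\ge c$ for $a=\sqrt{v_f}/2$. By (7), either $a\le b$ or $(a/b)^q\le CL(a)$.

It follows that $v_f\le Cb^2(\ln\ln n)^C$, and that $v_f\le Cb^2$ for the tuned test with $a_0=b$. Whether or not $v_f^k>n^{-1/2}$, we obtain
$$\|f\|_{2k}^{2k}\le C\big(b^{2k}(\ln\ln n)^C+n^{-1/2}\big), \tag{8}$$
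without the logarithmic factor when $a_0=b$. Since $\ell\tau>1/2$, in all cases
$$\|f\|_\ell^\ell\le Cn^{-1/2}. \tag{9}$$

**Step 3: integration.** We treat the tuned test. For the adaptive test, the same computations lose only a power of $\ln\ln n$. We use
$$\|f\|_r^r\le b^r+r\int_b^Ra^{r-1}|\{|f|>a\}|\,da .$$
The following four cases cover Assumption 1.

*(a) $r<q$, or $p=r=2$.* Take $a_0=b$. If $r<q$, integrating (7) with $k=1$ gives $\|f\|_r\le Cb$. If $p=r=2$, integrate Lemma B.1 with $J=j_1$ to get $\|f\|_2^2\le C(\|P_Jf\|_2^2+D_J^{-2t})\le Cb^2$.

*(b) $sp\le d/2$ and $r\ge\ell$.* By (9) and the boundedness of $f$, we have $\|f\|_r^r\le Cn^{-1/2}$.

*(c) $r_->q$ and $r<r_+$.* Here $r_+=\ell$ and $r_-=\ell-2\ge4$. Take $a_0=b$. Since $b^{\ell-2}\ge n^{-1/2}$, (8) gives $\|f\|_{\ell-2}\le Cb$. This settles $r\le r_-$. For $r_-<r<r_+$, interpolate with (9) by Hölder's inequality.

*(d) $r_-=q<r<r_+$.* Take $a_0=a_*$. There is $q'>r$ such that
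$$|\{|f|>a\}|\le CL(a)^C\eta_*\min\{(a_*/a)^q,\ (a_*/a)^{q'}\}.$$
If $sp\le d/2$, this follows from (7) and (9) with $q'=\ell$. If $sp>d/2$, take $q'=q_k$ with $k$ large, and note that $n^{-\gamma_k}=\eta_*a_*^{q_k}$ by collinearity. Integration gives $\|f\|_r^r\le C\eta_*a_*^r$.

This proves the upper bounds of Theorem 3.1.

For (S), keep only the kernel tests. Case (a) is unchanged. For $r>q$, integrating (7) with $k=1$ and $a_0=1$ gives $\|f\|_r^r\le Cb^q$.

For (K), use the chi-square test based on $\sum Y_i^2$. By Chebyshev's inequality, an undetected $f$ has $\|f\|_2^2\le Cn^{-1/2}$. Hence $\|f\|_r^r\le Cn^{-1/2}$ for $r\ge2$. ∎

## Appendix C. Proof of the lower bounds in Theorems 3.1 and 3.2

We first show that a rough random function cannot be distinguished from independent noise. We then make this noise almost Gaussian by cancelling cumulants. The matching of Gaussian moments follows Wang et al. (2008) and Shen et al. (2020). Here it has to hold at every point, for a sum of two functions of different scales.

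### C.1 A system of bumps with constant power sums.

Let $M=(m+1)\ell$. For $0<h\le1$, define
$$\psi(x)=\prod_{l=1}^d\cos^{m+1}(\pi x_l)\,\mathbf 1_{|x_l|\le1/2},\qquad \psi_z(x)=\psi(x/h-z/M),\quad z\in\mathbb Z^d .$$
We keep only the bumps whose support meets $E$. They are of class $C^m$, and the number of them that are nonzero at any point is bounded. For $2\le 2k\le\ell$,
$$\sum_z\psi_z(x)^{2k}=c_k>0\qquad\text{for all }x\in E, \tag{10}$$
with $c_k$ independent of $h$. Indeed, in dimension one the sum equals $\sum_{j=0}^{M-1}\cos^{2k(m+1)}(\pi(x/h-j/M))$. This is the sum of a trigonometric polynomial of degree $k(m+1)<M$ over $M$ equispaced shifts, so it is constant. In dimension $d$ the sum factorizes.

### C.2 Rough random functions look like independent noise.

For $a,\eta\in(0,1]$ depending on $n$, set $D=(\eta a^p)^{-1/(tp)}$ and $h=D^{-1/d}$. We call $(a,\eta)$ *admissible* if
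$$n^2\eta^2a^4\le D,\qquad na^2\le D,\qquad \eta D\to\infty. \tag{11}$$
The first two conditions are equivalent to $\eta\le(b/a)^q$ and $\eta\le n^{-tp}a^{-p(1+2t)}$. We use three kinds of admissible pairs.

- The pair $(b,1)$ is always admissible.
- If $sp\le d/2$, the first condition implies the other two. Indeed, $\tau q\ge tp$, $q\le p(1+2t)$, and $\eta D\ge\eta^{-1}a^{-1/t}\to\infty$.
- If $sp>d/2$, the pair $(a_*,\eta_*)$ gives equality in the first two conditions. Then $\eta D=\sqrt D\to\infty$, and $\eta_*a_*^2=a_*n^{-1/2}$.

Let $\xi_z$ be i.i.d. symmetric variables with $|\xi_z|\le C_0$, $\mathbb P(\xi_z\ne0)\le\eta$ and $\mathbb E\xi_z^2=\eta$. For a fixed $\delta\in(0,1]$, set
$$g=\delta a\sum_z\xi_z\psi_z . \tag{12}$$
Let $\mathbb P^g$ be the law of all the data, including the deterministic sample of Theorem 3.1, when $f$ is the random function $g$. Let $\mathbb Q^g$ be their law when each observation receives its own independent copy of $g$.

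**Lemma C.1.** *Let $(a,\eta)$ be admissible. The following holds with constants independent of $\delta$.*

*(i) With probability tending to one, $g\in\mathcal B(C\delta)$ and $\|g\|_r\ge c\,\delta a\eta^{1/r}$.*

*(ii) The total variation distance between $\mathbb P^g$ and $\mathbb Q^g$ is at most $C\delta^2$.*

*Proof.* Cover $E$ by a grid of at most $2^dD$ cubes $Q$ of side $h$.

*(i)* We have $\|g\|_\infty\le C\delta a$. With probability tending to one, at most $C\eta D$ coefficients are nonzero. Bounding the $\mathbb L^p$ norms of $g$ and of its derivatives of order $m$ then gives
$$\|\Delta_u^mg\|_p\le C\delta a\eta^{1/p}\min(1,\|u\|/h)^m\le C\delta\|u\|^s,$$
because $a\eta^{1/p}=h^s$.

By Jensen's inequality and (10),
$$\mathbb E|g(x)|^r\ge\max_z\mathbb E|\delta a\xi_z\psi_z(x)|^r\ge c(\delta a)^r\eta .$$
The variables $\int_{Q\cap E}|g|^r$ are bounded by $C(\delta a)^r/D$, and each is correlated with a bounded number of the others. Thus $\operatorname{Var}\|g\|_r^r\le C(\delta a)^rD^{-1}\,\mathbb E\|g\|_r^r$. Since $\eta D\to\infty$, Chebyshev's inequality gives the claim.

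*(ii)* Let $\varphi$ be the standard Gaussian density, and put
$$v=\mathbb Eg(x)^2=c_1\delta^2a^2\eta,\qquad \pi_x(y)=\mathbb E\varphi(y-g(x)).$$
Jensen's inequality gives $\pi_x\ge e^{-v/2}\varphi$. The chi-square divergence of $\varphi(\cdot-w)$ from $\pi_x$ is therefore at most $e^{w^2+v/2}-1$. For an independent copy $g'$ of $g$, set
$$\Gamma(x)=\int\frac{\varphi(y-g(x))\,\varphi(y-g'(x))}{\pi_x(y)}\,dy-1 .$$
By the Cauchy–Schwarz inequality, $\Gamma^2\le C(g^2+v)(g'^2+v)$. Hence
$$\mathbb E\Gamma(x)=0,\qquad|\Gamma(x)|\le Ca^2,\qquad\mathbb E\Gamma(x)^2\le Cv^2 .$$
Let $x_i$ be the deterministic design points, and let $Z_Q=n\int_Q\Gamma\,d\nu$. Then
$$1+\chi^2(\mathbb P^g,\mathbb Q^g)=\mathbb E\Big[\Big(1+\int\Gamma d\nu\Big)^n\prod_i(1+\Gamma(x_i))\Big]\le\mathbb E\Big[e^{\sum_QZ_Q}\prod_i(1+\Gamma(x_i))\Big].$$
By (11), $|Z_Q|\le C$. Also, $\mathbb EZ_Q^2\le Cn^2v^2/D^2$.

*First case: $4h\ge n^{-1/d}$.* Each cube contains at most $Cn/D$ points $x_i$. Use $1+\Gamma\le e^\Gamma$, and add $\sum_{x_i\in Q}\Gamma(x_i)$ to $Z_Q$. The new variables are centered and satisfy the same two bounds. Split the cubes into $4^d$ classes according to their index modulo $4$. Within a class the $Z_Q$ are independent, so Hölder's inequality gives
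$$\mathbb Ee^{\sum Z_Q}\le\prod_Q\big(\mathbb Ee^{4^dZ_Q}\big)^{4^{-d}}\le\exp\Big(C\sum_Q\big(|\mathbb EZ_Q|+\mathbb EZ_Q^2\big)\Big)\le e^{Cn^2v^2/D}. \tag{13}$$

*Second case: $4h<n^{-1/d}$.* The factors $1+\Gamma(x_i)$ are nonnegative, bounded and of mean one, and they depend on disjoint blocks of coefficients. Their product defines a new probability, under which these blocks and the remaining coefficients are still independent.

Each $Z_Q$ involves at most one block, and two cubes of the same class never involve the same block. Under the new probability, the second moment of $Z_Q$ is still at most $Cn^2v^2/D^2$. Its mean is zero, except for at most $Cn$ cubes, where its modulus is bounded by
$$n\int_Q|\mathbb E\,\Gamma(x)\Gamma(x_i)|\,d\nu(x)\le Cnv^2/D .$$
Hence (13) holds under the new probability.

In both cases, (11) gives $\chi^2(\mathbb P^g,\mathbb Q^g)\le e^{C\delta^4}-1$. ∎

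### C.3 The marginal law.

Let $\varphi_{1+v}$ be the $\mathcal N(0,1+v)$ density. By (4) and Parseval's identity,
$$\int\frac{\varphi(y-w)\varphi(y-w')}{\varphi_{1+v}(y)}\,dy=\sum_{j\ge0}\frac{H_j(w;v)H_j(w';v)}{j!\,(1+v)^j}. \tag{14}$$
Since $H_j(w;v)=\mathbb E(w+\mathrm i\sqrt vZ)^j$ and $\mathbb E|Z|^j\le\sqrt{j!}$, we have
$$|H_j(w;v)|\le2\sqrt{j!}\,(|w|+\sqrt v)^j. \tag{15}$$

Let $W$ be symmetric, with variance $v$ and $|W|\le1/4$. By (15) and Minkowski's inequality, $|\mathbb EH_j(W;v)|\le2^{j+1}\sqrt{j!}\,\mathbb E|W|^j$ for $j\ge2$. For each fixed even $l\ge2$, this gives
$$\sum_{j\ge l}\frac{(\mathbb EH_j(W;v))^2}{j!}\le C\,(\mathbb EW^l)^2. \tag{16}$$
Suppose that the cumulants of $W$ of orders $4,6,\dots,\ell-2$ vanish, a condition which is empty when $\ell=4$. The generating function then shows that $\mathbb EH_j(W;v)=0$ for $1\le j<\ell$. By (14) and (16),
$$\chi^2\big(\mathcal L(W+\epsilon_1),\ \mathcal N(0,1+v)\big)\le C\,(\mathbb EW^\ell)^2. \tag{17}$$

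### C.4 Lower bound in Theorem 3.1.

Suppose first that $r>r_-$. Take $(a,\eta)=(a_*,\eta_*)$ if $r<r_+$, and $(a,\eta)=(1,n^{-1/2})$ otherwise. This pair is admissible, and
$$\eta\le(b/a)^{r_-},\qquad \eta a^\ell\le n^{-1/2},\qquad a\eta^{1/r}=n^{-\gamma(r)/r}\gg b. \tag{18}$$

*The sparse component.* Let $g_1$ be the function (12) for this pair, with $\delta$ replaced by $\delta\delta_0$ for a small constant $\delta_0$. Its coefficients $\xi_z$ take values in $\{-1,0,1\}$. Their cumulants satisfy $|\mathrm{cum}_{2k}(\xi)|\le C\eta$ for $2k\le\ell$.

*The dense component.* Let $g_2$ be an independent function (12) for the pair $(b,1)$. Its coefficients $\zeta_z$ are symmetric, have variance one, and satisfy
$$\mathrm{cum}_{2k}(\zeta)=-(\delta_0a/b)^{2k}\,\mathrm{cum}_{2k}(\xi),\qquad 4\le2k\le\ell-2. \tag{19}$$

We check that such a law exists with a fixed bounded support. The orders in (19) are at most $r_-$, so by (18) the prescribed cumulants are $O(\delta_0)$. Prescribing them amounts to prescribing the numbers $e_k=\mathbb EH_{2k}(\zeta;1)$, which are then also $O(\delta_0)$.

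Start from the Gauss–Hermite quadrature law with $\ell$ nodes. It is symmetric and has the standard Gaussian moments up to order $2\ell-1$. Multiply it by
$$1+\sum_{4\le2k\le\ell-2}\frac{e_k}{(2k)!}\,H_{2k}(\cdot\,;1).$$
For small $\delta_0$ this factor is positive at the nodes. By orthogonality, the resulting law has the required moments.

*Conclusion.* Take $f=g_1+g_2$, with $\delta$ small. By Lemma C.1(i), (18) and the bound $\|g_2\|_\infty\le Cb$, with probability tending to one
$$f\in\mathcal B(R)\qquad\text{and}\qquad \|f\|_r\ge c\,\delta\, n^{-\gamma(r)/r}.$$

Adding $g_2$ to the responses is a Markov kernel applied to the data, and so is adding independent copies of $g_1$. We may therefore apply Lemma C.1(ii) first to $g_1$ and then to $g_2$. The law of the data is within $C\delta^2$, in total variation, of the law in which each observation receives its own copy of $f$.

Fix $x$ and let $W=f(x)$. By (10), the variance $v$ of $W$ does not depend on $x$. By (10) and (19), its cumulants of orders $4,\dots,\ell-2$ vanish. Moreover $|W|\le1/4$, and
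$$\mathbb EW^\ell\le C\delta^\ell(\eta a^\ell+b^\ell)\le C\delta^\ell n^{-1/2}.$$
By (17), each of the at most $2n$ independent observations has chi-square divergence at most $C\delta^{2\ell}/n$ from its law under $f=0$ and $\sigma^2=1+v$.

The mixture is thus within $C\delta^2$ of a law satisfying (G). Every test of level $\alpha$ has second kind error at least $1-\alpha-C\delta^2-o(1)$ at some alternative. This exceeds $\beta$ when $\delta$ is small.

If $r\le r_-$, repeat the argument with $g_1=0$ and with zero on the right-hand side of (19). Lemma C.1(i) then gives $\|f\|_r\ge c\delta b$. ∎

### C.5 Lower bounds in Theorem 3.2.

Use a single function (12) with coefficients in $\{-1,0,1\}$. The law $\mathbb Q^g$ satisfies (S). Applying Lemma C.1 to the pairs $(b,1)$ and $(1,b^q)$ gives $\rho_n^{\mathrm S}\ge c\max(b,b^{q/r})$.

For (K), take the pair $(1,n^{-1/2})$. The chi-square divergence of $\pi_x$ from $\varphi$ is
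$$\mathbb E\cosh\big(g(x)g'(x)\big)-1\le Cv^2\le C\delta^4/n .$$
Hence $\mathbb Q^g$ is within $C\delta^2$ of the null law, and $\rho_n^{\mathrm K}\ge cn^{-1/(2r)}$. ∎

## Appendix D. Proof of Theorem 4.1

Write $\rho=\rho_n$. Here $\ell=4$ and $1/8<\kappa<1/4$. With the notation of Appendix B, let $J=J_1(a_*)$ and $D=2^J$. Then
$$D\asymp n^2\rho^4,\qquad n\ll D\ll n^2,\qquad \rho^4\ll n^{-1/2}\ll\rho^2. \tag{20}$$

**Step 1: the extremal problem.** Put $v_{J+i}=\rho^2x_i$ and $\omega=sp(\theta-1)$. Apart from a factor two in the term $j=0$, the objective in (3) is
$$A_n\sum_i2^{-i}x_i^2+B_n\Big(\sum_i2^{\omega i}x_i^\theta\Big)^2,\qquad A_n=\frac{n^2\rho^4}D,\quad B_n=\frac n{24}\rho^{4\theta}m_J^{2-2\theta}.$$
By (2) and (20), $A_n\asymp B_n\asymp1$. It suffices to argue along subsequences on which $A_n\to A$ and $B_n\to B$.

Let $F(x)$ be the limiting objective. Let $u^2$ be its infimum over the nonnegative sequences indexed by $\mathbb Z$ with $\sum x_i=1$. A bounded objective forces
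$$x_i\le C\min(2^{i/2},2^{-\omega i/\theta}),$$
which is summable. All these problems are therefore uniformly approximated by their restrictions to $|i|\le N$, as $N\to\infty$. It follows that $u_n(\rho)\to u\in(0,\infty)$.

**Step 2: a central limit theorem.** Fix $N$. Let $K_j$ be the kernel of the projection $f\mapsto f_j$. Consider the vector $U$ with coordinates
$$U_j=\frac1{n\hat v\sqrt{2d_j}}\sum_{l\ne l'}K_j(X_l,X_{l'})Y_lY_{l'}\quad(|j-J|\le N),\qquad U_\infty=\frac{T_{\infty,2}}{\sqrt{24}} .$$
Let $\mu(f)$ be the vector with coordinates $n\|f_j\|_2^2/\sqrt{2d_j}$ and $\sqrt{n/24}\,\|f\|_4^4$. We claim that
$$U-\mu(f)\ \longrightarrow\ \mathcal N(0,I)\quad\text{in law} \tag{21}$$
along every sequence of functions with $\|f\|_\infty\le R$, $\|f\|_2\le C\rho$ and $\|f\|_4^4\le Cn^{-1/2}$.

For such functions, $\mu(f)$ is bounded and $\hat v-1=O_{\mathbb P}(\rho^2)$. We may thus omit $\hat v$ from the denominators.

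Consider the difference between $U_j$ and the same statistic computed from the errors $\epsilon_l$. Its mean is $\mu_j(f)+o(1)$. Since $\int K_j^2(x,x')dx'=d_j$, the variance formula for U-statistics bounds its variance by $C(\rho^2+n\rho^2/D)=o(1)$.

For the last coordinate,
$$\frac1n\sum_lH_4(Y_l;\hat v)=\frac1n\sum_lH_4(Y_l;1)-3(\hat v-1)^2,$$
and $\sqrt n(\hat v-1)^2\to0$ in probability by (20). The variable $H_4(Y_l;1)-H_4(\epsilon_l;1)$ has mean $\|f\|_4^4$ and variance $O(\rho^2)$. It therefore suffices to prove (21) for $f=0$.

For $f=0$, the coordinate $U_\infty$ is asymptotically standard Gaussian, and it is a function of $(|\epsilon_l|)$. Condition on $(X_l,|\epsilon_l|)_{l\le n}$. A fixed combination $\sum_{j<\infty}c_jU_j$ is then a sum of independent centered terms, one for each cell of $\mathcal Q_{J-N-1}$.

Its conditional variance is a U-statistic. By orthogonality of the $K_j$, the mean of this U-statistic tends to $\sum c_j^2$, and its variance is $O(1/n+D/n^2)$.

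The term of a cell is bounded by $C\sqrt D\,n^{-1}\sum|\epsilon_l\epsilon_{l'}|$, where the sum runs over the pairs $l\ne l'$ in that cell. Since $n/D\to0$, the expected sum of the fourth moments of these terms is at most
$$C\,\frac{D^2}{n^4}\cdot D\cdot\frac{n^2}{D^2}=\frac{CD}{n^2}\to0 .$$
Lyapunov's theorem, applied conditionally, proves (21).

**Step 3: upper bound.** Fix $\delta\in(0,\alpha)$, and apply the aggregated test $\Phi_\delta$ with $a_0=a_*$. We only need to consider alternatives $f$ with $\mathbb P_f(\Phi_\delta=0)>\delta$. Put $x_i=\|f_{J+i}\|_2^2/\rho^2$.

Functions in $\mathcal H$ satisfy (5). Proposition 2.1(i) and (9) therefore give
$$x_i\le C(1+|i|)\,2^{i/2},\qquad\|f\|_4^4\le Cn^{-1/2}.$$
Given $\mathcal Q_{j-1}$, the function $f_j$ is symmetric. Expanding the fourth power yields $\|P_jf\|_4^4\ge\|P_{j-1}f\|_4^4+\|f_j\|_4^4$. Together with Hölder's inequality, this gives
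$$\|f\|_4^4\ge\sum_j\|f_j\|_4^4\ge\sum_j\|f_j\|_2^{2\theta}\,m_j^{1-\theta}. \tag{22}$$
Hence also $x_i\le C2^{-\omega i/\theta}$. Thus $\|f\|_2\le C\rho$, and we can fix $N$ so that $\sum_{|i|>N}x_i\le\delta$ for all these $f$.

By (22), $\mu(f)$ is within $o(1)$ of the closed convex set
$$\mathcal C=\Big\{\big((\sqrt{A2^{-i}}\,x_i)_{|i|\le N},\ y\big):\ x_i\ge0,\ \sum x_i\ge1-\delta,\ y\ge\sqrt B\sum2^{\omega i}x_i^\theta\Big\}.$$
Let $\mu_*$ be the point of $\mathcal C$ nearest to the origin. Rescaling $x$ shows that $\|\mu_*\|\ge(1-\delta)^\theta u$. By convexity, $\langle\mu_*,\mu\rangle\ge\|\mu_*\|^2$ for every $\mu\in\mathcal C$.

Reject when $\Phi_\delta$ rejects, or when $\langle\mu_*,U\rangle/\|\mu_*\|$ exceeds its null quantile of order $1-\alpha+\delta$. This quantile does not depend on $\sigma$, so the test has level $\alpha$ under (G). By (21), its maximal second kind error is at most
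$$\delta+\mathbb P\big(Z\le z_{\alpha-\delta}-(1-\delta)^\theta u\big)+o(1).$$
Letting $\delta\to0$ gives the upper bound.

**Step 4: the prior.** Choose a finitely supported nonnegative sequence $x$ with $\sum x_i>1$ and $F(x)$ close to $u^2$. Take $N$ so that its support lies in $[-N,N]$, and fix a small $\delta>0$. For each level $j=J+i$ with $x_i>0$, define $a_j$ and $\eta_j$ by
$$\eta_ja_j^2=v_j=\rho^2x_i,\qquad\eta_ja_j^p=(1-\delta)m_j .$$
Let $f_j$ be $a_j$ times the sum of the $d_j$ Haar functions of level $j$, normalized to take the values $\pm1$, with independent symmetric coefficients in $\{-1,0,1\}$. Each coefficient is nonzero with probability $\eta_j$. Set $f=\sum f_j$, $v=\sum v_j$ and
$$k_4=\sum_j\eta_ja_j^4=\sum_jv_j^\theta\big((1-\delta)m_j\big)^{1-\theta}\asymp n^{-1/2}.$$

By (20), we have $a_j^2\asymp n^{-1/2}\rho^{-2}\to0$, $\eta_j\asymp\sqrt n\rho^4\to0$ and $\eta_jD\to\infty$. Also, $\mathbb Ef(x)^4=k_4+O(v^2)\sim k_4$. The restrictions of $f$ to the cells of $\mathcal Q_{J-N-1}$ are independent. Chebyshev's inequality thus shows that, with probability tending to one, $f\in\mathcal H$ and $\|f\|_2\ge\rho$.

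It also shows that $\mu(f)$ converges in probability to a vector $\tilde\mu$, with
$$\tilde u^2:=\|\tilde\mu\|^2=\lim\Big(\frac{n^2}2\sum_j\frac{v_j^2}{d_j}+\frac{nk_4^2}{24}\Big).$$
By the choice of $x$ and $\delta$, we can make $\tilde u$ arbitrarily close to $u$.

**Step 5: the second moment.** Let $\mathbb P_0$ be the null law with variance $1+v$, and let $\mathcal L_n$ be the likelihood ratio of the mixture with respect to $\mathbb P_0$. For an independent copy $f'$ of $f$, let $1+\Gamma(x)$ be the quantity (14) at $w=f(x)$ and $w'=f'(x)$.

By (15), $\|\Gamma\|_\infty=o(1)$ and
$$|\Gamma-ff'|\le v|ff'|+C(f^2+v)(f'^2+v).$$
Hence $\mathbb E(\Gamma-ff')^2\le C/n=o(v^2)$. By symmetry, and by (16) with $l=6$,
$$\mathbb E\Gamma(x)=(1+o(1))\,k_4^2/24 .$$

The variables $Z_Q=n\int_Q\Gamma$, for $Q\in\mathcal Q_{J-N-1}$, are independent and uniformly $o(1)$. Therefore
$$\ln\mathbb E_0\mathcal L_n^2\le\sum_Q\ln\mathbb Ee^{Z_Q}=\sum_Q\mathbb EZ_Q+\big(\tfrac12+o(1)\big)\sum_Q\operatorname{Var}Z_Q .$$
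If $\Gamma$ is replaced by $ff'$, the last sum equals $n^2\sum_jv_j^2/d_j$. The corresponding sum for $\Gamma-ff'$ is $o(n^2v^2/D)=o(1)$. Consequently
$$\limsup\,\mathbb E_0\mathcal L_n^2\le e^{\tilde u^2}. \tag{23}$$

**Step 6: conclusion.** We identify the limit of $\mathcal L_n$ from its second moment, as in Janson (1995). Let $T=\langle\tilde\mu,U\rangle/\tilde u$. By (21) and scale invariance, $T$ converges in law to $Z$ under $\mathbb P_0$, and to $Z+\tilde u$ under the mixture.

Put $\lambda(z)=e^{\tilde uz-\tilde u^2/2}$ and $G=\min(\lambda,C_1)$. Expanding the square and using (23), we get
$$\limsup\,\mathbb E_0\big(\mathcal L_n-G(T)\big)^2\le\mathbb E\big(\lambda(Z)-G(Z)\big)^2 .$$
The right-hand side tends to zero as $C_1\to\infty$. Every test $\Phi$ of level $\alpha$ satisfies
$$\mathbb E_0[\Phi\mathcal L_n]\le\alpha\lambda(z_\alpha)+\mathbb E_0\big(G(T)-\lambda(z_\alpha)\big)_++\mathbb E_0|\mathcal L_n-G(T)| .$$
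Let $n\to\infty$ and then $C_1\to\infty$. The average power is asymptotically at most
$$\mathbb E[\lambda(Z)\mathbf 1_{Z>z_\alpha}]=\mathbb P(Z>z_\alpha-\tilde u).$$
Letting $\tilde u\to u$ completes the proof. ∎
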